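# The worst-case bias of GLS marginal effects in regression-spline random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of the generalized least squares (GLS) tensor-product spline estimator in a random effects model with $d$ predictors and $N$ equally spaced knots per predictor. The marginal density of the predictors is bounded above and below, but their dependence over time is unrestricted. Let $1-\varrho$ be the quasi-demeaning weight. For small $\varrho$, the worst-case pointwise bias of GLS exceeds the order of the pooled least squares bias by a factor $N^{\gamma}$, where $d/2-\gamma$ is of exact order $\varrho$. Suppose that the regression function has $p\ge2$ bounded derivatives, the spline order is at least $p$, and $N\to\infty$ with $N^{d+2}/n\to0$. Then GLS marginal effects are pointwise consistent for all such functions, designs and variance ratios if and only if $p\ge1+d/2$. With three predictors and linear splines they can diverge along a subsequence even when the regression function is quadratic. Stopping the usual GLS iteration early gives, under undersmoothing, the GLS normal limit for every such design.

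**Keywords:** B-spline; bias; GLS; marginal effects

**JEL classification:** C14; C23

## 1. Introduction

This article asks what the efficiency of GLS costs in bias when marginal effects are estimated by regression splines. Ma, Racine and Ullah (2020), hereafter MRU, estimate a multivariate random effects model with tensor-product B-splines and show that GLS has a smaller variance than pooled ordinary least squares (OLS). In a correctly specified linear model that settles the comparison. A spline model, however, is only an approximation, and GLS carries the approximation error from each point that a unit visits to the other points that it visits. MRU restrict only the marginal density of the predictors. Can the transported error accumulate so much that the efficient estimator of a marginal effect is inconsistent while the inefficient one is consistent?

For OLS the bias is well understood. The spline projection is bounded in the supremum norm, so the pointwise bias has the order of the best approximation; see Shadrin (2001), Huang (2003), Belloni et al. (2015), Chen and Christensen (2015) and Cattaneo et al. (2020). For clustered data, Welsh et al. (2002) and Lin et al. (2004) showed that weighted spline estimators are not local, and Huang et al. (2007) obtained mean square rates. The closest earlier result is that of Zhu et al. (2008). For one predictor and a regular design, they found that the leading bias does not depend on the working correlation. When the dependence among a unit's predictors is unrestricted, the only bound we know of passes from the $L_2$ norm to the supremum norm. It loses a factor $N^{d/2}$, the square root of the number of basis functions.

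We show that this crude bound is nearly attained. Put $\varrho=\sigma_v/(\sigma_v^2+T\sigma_u^2)^{1/2}$, which is small when the individual effects are strong or the panel is long. For small $\varrho$, the worst-case loss is $N^\gamma$ with
$$d/2-C_0\varrho\le\gamma\le d/2-c_0\varrho .$$
The lower bound holds with uniform marginals and a correctly specified error covariance. Along a subsequence, it holds for a set of designs that is generic in the sense of Baire category. It yields an exact smoothness requirement, $p\ge1+d/2$, for GLS marginal effects to be consistent over all designs and variance ratios. It also shows that the bias bounds and normal limits in MRU need a further assumption. We give a sufficient one, and we give a modified estimator that needs none.

The upper bound adapts the polynomial approximation argument of Demko et al. (1984) for inverses of band matrices. The pair of bounds is analogous to the higher integrability theorem of Meyers (1963) for elliptic equations and to the staircase constructions that show its sharpness (Faraco, 2003), although no result from that theory is used. Oswald (2008) found unbounded spline projections caused by irregular triangulations. Here the mesh is uniform and the weighting alone is responsible.

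Section 2 sets out the model and the results, and Section 3 concludes. All proofs are in Appendix A.

## 2. Methodology

Consider the one-way error component model
$$Y_{it}=m(X_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=u_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$
where $X_{it}\in[0,1]^d$ and $T\ge2$ is fixed. The error vector of a unit has covariance $V=\sigma_v^2I_T+\sigma_u^21_T1_T^\top$. Let $M=T^{-1}1_T1_T^\top$ be the operator that averages over time. Then
$$\sigma_v^2V^{-1}=I-\omega M,\qquad \omega=1-\varrho^2,\qquad \varrho=\frac{\sigma_v}{(\sigma_v^2+T\sigma_u^2)^{1/2}}. \tag{2}$$

Let $\mathcal S$ be the space of tensor-product splines of order $q\ge2$ with $N\ge1$ equally spaced simple interior knots in each coordinate, and put $h=1/(N+1)$. The knots divide $[0,1]^d$ into half-open cubes of side $h$, called cells. Derivatives at knots are one-sided. Throughout, $\partial^\alpha$ with $|\alpha|\le1$ denotes either the identity or a first partial derivative. Let $\mathcal C^p$ be the Banach space of functions whose partial derivatives of order $p-1$ are Lipschitz. Its norm $\|m\|_{(p)}$ is the largest supremum norm among the derivatives of order at most $p$. We assume the following.

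**(A1)** $m\in\mathcal C^p$ for an integer $p$ with $2\le p\le q$.

**(A2)** The vectors $(X_{i1},\dots,X_{iT})$ are i.i.d. with law $P$, called the design. Each $X_{it}$ has a density with values in $[c_f,C_f]\subset(0,\infty)$.

**(A3)** The $u_i$ are i.i.d. and the $v_{it}$ are i.i.d., with mean zero, positive variances and finite fourth moments. The two families are independent of each other and of the predictors.

**(A4)** $N=N_n\to\infty$ and $N^{d+2}/n\to0$.

Assumption (A4) says that the variance of an estimated marginal effect vanishes. For $d\ge2$ it is weaker than the rate condition in MRU.

For functions $y$ of $(x_1,\dots,x_T,t)$, put $\langle y,y'\rangle=T^{-1}\sum_t\int yy'\,dP$, with norm $\|\cdot\|$. A function $\phi$ on the cube is identified with $\phi(x_t)$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The GLS projection $Gy\in\mathcal S$ is defined by
$$\Pi(I-\omega M)(y-Gy)=0. \tag{3}$$
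A subscript $n$ means that $P$ is replaced by the empirical design $P_n$. Thus $\tilde m=\Pi_nY$ is pooled OLS and $\hat m=G_nY$ is the GLS estimator of MRU. Their feasible estimator $\hat m^F=G_n^FY$ replaces $\omega$ by the value $\hat\omega$ computed from
$$\hat\sigma_u^2=\frac1{nT(T-1)}\sum_i\sum_{t\ne t'}\tilde\varepsilon_{it}\tilde\varepsilon_{it'},\qquad \hat\sigma_v^2=\frac1{nT}\sum_{i,t}\tilde\varepsilon_{it}^2-\hat\sigma_u^2,\qquad \tilde\varepsilon_{it}=Y_{it}-\tilde m(X_{it}).$$
The population bias and the bias conditional on the predictors are
$$b^\alpha_N=\partial^\alpha(Gm-m),\qquad b^\alpha_{N,n}=\partial^\alpha(G_nm-m).$$
Their OLS counterparts are of order $N^{-p+|\alpha|}$ under every design satisfying (A2). Theorem 2.1 limits how much worse GLS can be.

**Theorem 2.1.** *Under (A1) and (A2), there are constants $c_0,C>0$, depending only on $d,q,c_f,C_f$, such that for all $T\ge2$ and $\varrho\in(0,1)$,*
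$$\|b_N^\alpha\|_\infty\le C\varrho^{-2}\,\|m\|_{(p)}\,N^{-p+|\alpha|+d/2-c_0\varrho}.$$
*If (A4) also holds, then with probability tending to one the same bound holds for $b^\alpha_{N,n}$, simultaneously for all $\varrho$.*

Let $\mathcal D$ be the set of designs that have a density on $[0,1]^{dT}$ and under which every $X_{it}$ is uniform. It is a complete metric space in the $L_1$ distance. We say that a property holds for a *generic design* if it holds on a dense $G_\delta$ subset of $\mathcal D$.

**Theorem 2.2.** *There are constants $\varrho_0,C_0>0$, depending only on $d$ and $q$, for which the following holds. Let $2\le p\le q$, $T\ge2$, $\varrho\le\varrho_0$ and $\gamma<d/2-C_0\varrho$. Fix $x_0\in(0,1)^d$, $|\alpha|\le1$ and an infinite set $\mathcal N$ of knot numbers.*

*i. For every sufficiently large $N$, there are a design in $\mathcal D$ and a function $m$ with $\|m\|_{(p)}\le1$ such that $|b_N^\alpha(x_0)|\ge N^{-p+|\alpha|+\gamma}$.*

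*ii. For a generic design, there is a fixed $m\in\mathcal C^p$ such that*
$$\limsup_{N\in\mathcal N}N^{p-|\alpha|-\gamma}|b_N^\alpha(x_0)|=\infty. \tag{4}$$

*iii. Let $p=q$, and let $m$ be any $q$ times continuously differentiable function with $\partial_j^qm(x_0)\ne0$ for some $j$. Then (4) holds for this $m$ and a generic design.*

Theorems 2.1 and 2.2(i) show that, for $\varrho\le\varrho_0$, the worst-case exponent of the loss over $\mathcal D$ falls short of $d/2$ by an amount of exact order $\varrho$, uniformly in $T$. Since $\varrho\to0$ as $T\to\infty$, any $\sigma_u^2>0$ is covered when $T$ is large enough. Part (iii) shows that additional smoothness of $m$ does not help.

The next proposition gives a condition that removes the loss.

**Proposition 2.3.** *Suppose that (A1) and (A2) hold and that each pair $(X_{it},X_{it'})$, $t\ne t'$, has a bounded density. Then $\|b_N^\alpha\|_\infty=O(N^{-p+|\alpha|})$. If also (A4) holds and $N^{2d}/n\to0$, then $\|b_{N,n}^\alpha\|_\infty=O_P(N^{-p+|\alpha|})$.*

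This condition is not among the assumptions of MRU. It is implicit in the proof of their Lemma A.2, where products of B-splines from different periods are taken to have expectations of order $h^{2d}$.

### 2.1. Consistency of marginal effects: GLS versus OLS

We now turn from the bias to the estimators themselves.

**Theorem 2.4.** *Assume (A1)–(A4), and fix $x_0\in(0,1)^d$ and a coordinate $j$.*

*i. The OLS marginal effect $\partial_j\tilde m(x_0)$ is consistent.*

*ii. If $p\ge1+d/2$, then $\partial_j\hat m(x_0)$ and $\partial_j\hat m^F(x_0)$ are consistent.*

*iii. Let $p<1+d/2$ and $\varrho\le\varrho_1$, where $\varrho_1>0$ depends only on $d$ and $q$. For a generic design, there are $m\in\mathcal C^p$ and a subsequence of sample sizes along which*
$$N^{-1/4}|\partial_j\hat m(x_0)|\to\infty\quad\text{and}\quad N^{-1/4}|\partial_j\hat m^F(x_0)|\to\infty\quad\text{in probability.}$$
*If $p=q$, then $m$ may be prescribed in advance as in Theorem 2.2(iii).*

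For example, take $d=3$, linear splines, $m(x)=x_1^2$ and $N\asymp n^a$ with $1/7<a<1/6$. Every assumption of MRU holds for every design in $\mathcal D$. Yet for $\varrho\le\varrho_1$ and a generic design, the GLS marginal effect at $x_0$ diverges along a subsequence, although its standard error tends to zero. Theorem 2.2(iii) and expansion (A.9) below show that the studentized estimate of $m(x_0)$ also diverges along a subsequence. Hence the normal limits in Theorems 2.2 and 2.4–2.6 of MRU do not hold under their stated assumptions alone. Neither do the bias orders in their Theorems 2.1 and 2.3, read conditionally on the predictors as in their proof. For cubic splines, the same divergence occurs from $d=7$ onward.

### 2.2. A stopped GLS estimator with unknown covariance

Feasible GLS can be computed by predicting the individual effects, subtracting them, and repeating pooled OLS:
$$\hat m^{(0)}=\tilde m,\qquad \hat m^{(k+1)}=\Pi_n\{Y-\hat\omega M(Y-\hat m^{(k)})\}. \tag{5}$$
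Iterations of this kind are familiar; see Zeger and Diggle (1994), Wang (2003) and Lin et al. (2004). The gain in variance is realized at a geometric rate that does not depend on $N$, whereas a polynomial loss in bias takes at least a multiple of $\log N$ steps to build up. It therefore pays to stop early.

Let $\mathcal B(x)$ be the vector of B-splines, $\mathbf B$ the matrix of their sample values, and $\hat\Sigma_n=\mathbf B^\top(I_n\otimes\hat V^{-1})\mathbf B$. As in MRU, put
$$\hat\sigma_n^2(x)=\mathcal B(x)^\top\hat\Sigma_n^{-1}\mathcal B(x),\qquad \hat\Phi_n(x)=\nabla\mathcal B(x)^\top\hat\Sigma_n^{-1}\nabla\mathcal B(x),$$
where the columns of $\nabla\mathcal B$ are the $d$ partial derivatives of $\mathcal B$. Let $\Lambda\ge2$ be the constant in Lemma A.1.

**Theorem 2.5.** *Assume (A1)–(A4). Let $k_n\to\infty$ with $\Lambda^{2k_n}nN^{-(2p+d)}\to0$. Then for every $x\in[0,1]^d$, in distribution,*
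$$\hat\sigma_n^{-1}(x)\{\hat m^{(k_n)}(x)-m(x)\}\to\mathbf N(0,1),\qquad \hat\Phi_n^{-1/2}(x)\{\nabla\hat m^{(k_n)}(x)-\nabla m(x)\}\to\mathbf N(0,I_d).$$

A suitable $k_n$ exists under the undersmoothing condition of MRU, $nN^{-(2p+d)}\to0$. If that quantity decays polynomially in $n$, then $k_n=\lceil\log\log n\rceil$ will do. The stopped estimator thus has the GLS variance, and it requires neither a condition on the dependence over time nor a relation between $p$ and $d$.

## 3. Concluding remarks

With strong individual effects and unrestricted dependence among the predictors, GLS weighting can inflate the pointwise bias of a spline by almost the square root of the number of basis functions. For $p<1+d/2$ this is enough to make marginal effects diverge. Stopping the iteration early removes the problem without raising the asymptotic variance.

The negative results have limits. They concern pointwise error, and the $L_2$ bias keeps its usual order by (A.3). A fixed design with the bad behavior must have unbounded pairwise densities, and we prove divergence only along a subsequence. Genericity in the sense of category does not measure how often such designs arise in practice. We have not evaluated $\varrho_0$ or $\varrho_1$ numerically, and the exact exponent at a given $\varrho$ remains open.

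## APPENDIX A

### A.1. Proofs of the main results

The letters $c$ and $C$ denote positive constants that do not depend on $h$ or $n$. Let $\mathcal Q$ be the polynomials of degree less than $q$ in each variable. For a probability measure on $[0,1]^{dT}$, let $\mu$ be the average of its $T$ marginals. Call the measure *regular* if
$$\tfrac12c_f\int_I\phi^2dx\le\int_I\phi^2d\mu\le2C_f\int_I\phi^2dx\qquad\text{for every cell }I\text{ and every }\phi\in\mathcal Q.$$
The first lemma is standard; compare Huang (2003).

**Lemma A.1.** *Under (A2), $P$ is regular. Under (A2) and (A4), $P_n$ is regular with probability tending to one. For every regular measure, $\phi\in\mathcal S$, bounded $y$ and $m\in\mathcal C^p$,*
$$\|\phi\|_\infty\le Ch^{-d/2}\|\phi\|,\qquad \|\partial^\alpha\phi\|_\infty\le Ch^{-|\alpha|}\|\phi\|_\infty,$$
$$\|\Pi y\|_\infty\le\Lambda\|y\|_\infty,\qquad \|\partial^\alpha(\Pi m-m)\|_\infty\le Ch^{p-|\alpha|}\|m\|_{(p)},$$
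*where $C$ and $\Lambda\ge2$ depend only on $d,q,c_f,C_f$.*

**Proof of Lemma A.1.** Assumption (A4) gives $nh^d/\log n\to\infty$. Regularity of $P_n$ then follows from Bernstein's inequality, applied in each period to the finitely many rescaled monomials on each cell.

The first two bounds follow from the equivalence of norms on $\mathcal Q$. By regularity and the stability of the B-spline basis, the Gram matrix has eigenvalues of order $h^d$. It links only neighboring B-splines, so a Neumann series shows that the entries of its inverse are at most $Ch^{-d}e^{-c|i-j|}$. Also $|\langle\mathcal B_j,y\rangle|\le Ch^d\|y\|_\infty$. These two facts give the third bound.

Finally, some $\phi\in\mathcal S$ satisfies $\|\partial^\alpha(m-\phi)\|_\infty\le Ch^{p-|\alpha|}\|m\|_{(p)}$ for $|\alpha|\le1$ (Schumaker, 2007). Write $\Pi m-m=\Pi(m-\phi)-(m-\phi)$ and apply the preceding bounds. ∎

Let $H$ be the restriction of $\Pi M$ to $\mathcal S$. Since $M$ is an orthogonal projection and an average, $H$ is self-adjoint with spectrum in $[0,1]$, and $\|H\phi\|_\infty\le\Lambda\|\phi\|_\infty$. Solving (3) gives
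$$Gy=\Pi y-\omega(I-\omega H)^{-1}\Pi M(y-\Pi y) \tag{A.1}$$
$$\phantom{Gy}=\Pi y-\sum_{j\ge1}\omega^jH^{j-1}\Pi M(y-\Pi y). \tag{A.2}$$
Moreover, $Gm$ is the best approximation to $m$ in the form $\langle\cdot,(I-\omega M)\cdot\rangle$, and $\varrho^2I\preceq I-\omega M\preceq I$. Therefore
$$\|m-Gm\|\le\varrho^{-1}\|m-\Pi m\|. \tag{A.3}$$

The lower bound rests on a large spline that almost solves the homogeneous normal equations. A *link measure* is a finite nonnegative measure $\nu$ on pairs of points whose two marginals have bounded densities. Its *load* $[\nu]$ is the essential supremum of the sum of these densities. Put
$$\mathcal E_\nu(\phi,\chi)=\iint\{\phi(x)-\phi(x')\}\{\chi(x)-\chi(x')\}\,d\nu(x,x'),$$
so that $\mathcal E_\nu(\phi,\phi)\le2[\nu]\int\phi^2$.

In the next lemma the knots are the integers, and $\mathcal S_1$ is the corresponding spline space on $\mathbb R^d$. Let $\psi$ be the tensor-product B-spline supported on $Q=[0,q]^d$, and put $A=2^{q-1}$. A *block* is an integer translate of $Q$.

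**Lemma A.2.** *There are $\epsilon_0,C_1>0$, depending only on $d$ and $q$, with the following property. Let $0<\epsilon\le\epsilon_0$, $L\ge q$, $\beta=(1+\epsilon)A$ and $J_\ell=\lceil(\beta A)^\ell\rceil$. For each level $\ell=0,\dots,L$, take $J_\ell$ positive blocks and $J_\ell$ negative blocks, all with disjoint interiors, and let $R$ be their union. Let $s$ be the spline that vanishes off $R$ and equals $\pm A^{-\ell}$ times the translate of $\psi$ on a block of level $\ell$ and sign $\pm$. Then there are a link measure $\nu$ on $R\times R$ and a function $w$ supported in $R$ such that*
$$[\nu]\le C_1\epsilon^{-2},\qquad \|w\|_\infty\le C_1\epsilon^{-1}A^{-L},\qquad \int w=0,$$
*and*
$$\int s\phi+\mathcal E_\nu(s,\phi)=\int w\phi\qquad\text{for all }\phi\in\mathcal S_1. \tag{A.4}$$

**Proof of Lemma A.2.** All constants in this proof depend only on $d$ and $q$. We construct a signed density $\Theta$ such that $s+\Theta$ is orthogonal to $\mathcal S_1$, and whose positive part can be carried to its negative part along links on which $s$ decreases.

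*Step 1: a substitute for $\psi$ supported where $\psi$ is small.* Let $U=[1/4,1/2]^d$ and $\psi_*=\min_U\psi>0$. In each of the $2^d$ corner cells of $Q$, choose a small closed cube on which $0<\psi\le\psi_*/2$. Let $O$ be their union.

Every B-spline that is active on $Q$ is active on a corner cell. By local linear independence, a spline that vanishes on $O$ therefore vanishes on $Q$. Riesz representation in the finite-dimensional space $\mathcal S_1|_O$ gives a bounded function $\psi^\circ$, supported in $O$, with
$$\int\psi^\circ\phi=\int\psi\phi\qquad(\phi\in\mathcal S_1).$$

*Step 2: a function orthogonal to all splines.* For small $\delta\ge0$, put $\xi_k=2^{-k}\{1+(-1)^k\delta\}$ for $k=0,\dots,q$. Let $\eta_k(\delta)$ be the solution of
$$\eta_0=1,\qquad \sum_{k=0}^q\eta_k\xi_k^i=0\quad(i=0,\dots,q-1).$$
These are normalized divided-difference weights. They have signs $(-1)^k$ and depend smoothly on $\delta$. At $\delta=0$,
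$$\sum_k\eta_k(0)z^k=\prod_{i=0}^{q-1}(1-2^iz),$$
because the right side vanishes at each $z=2^{-i}$.

Let $f_k$ be the density of $(\xi_ky_1,y_2,\dots,y_d)$ when $y$ is uniform on $U$. We call $y$ the *label* of this point. All these points lie in the cell $[0,1)^d$, where every spline is a polynomial of degree less than $q$ in $x_1$. Hence $Z=\sum_k\eta_k(\delta)f_k$ is orthogonal to $\mathcal S_1$. On this cell $\psi$ is proportional to $x_1^{q-1}$, so
$$\psi(\xi_ky_1,y_2,\dots,y_d)=A^{-k}\{1+(-1)^k\delta\}^{q-1}\psi(y). \tag{A.5}$$

*Step 3: multipliers.* Put $a_\ell=0$ for $\ell<0$, and define the remaining $a_\ell$ by
$$\sum_{\ell\ge0}a_\ell z^\ell=(1-\beta z)^{-1}\prod_{i=0}^{q-2}(1-2^iz)^{-1}.$$
Since $2^i\le\beta/2$ for $i\le q-2$, we have $\beta^\ell\le a_\ell\le C\beta^\ell$.

The sum $\sum_k\eta_k(0)a_{r-k}$ is the coefficient of $z^r$ in $(1-Az)/(1-\beta z)$. It is therefore at least $\epsilon\beta^r/2$ when $\epsilon\le1$. Taking $\delta=c_1\epsilon$ with $c_1$ small enough gives
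$$\sum_{k=0}^q\eta_k(\delta)a_{r-k}\ge\epsilon\beta^r/4\qquad(r\ge0). \tag{A.6}$$

Put $K=8\int|\psi^\circ|$. On each positive block of level $\ell$, let $\Theta$ be the translate of
$$-A^{-\ell}\psi^\circ+\frac{Ka_\ell}{\epsilon J_\ell}\sum_{k=0}^q\eta_k(\delta)f_k. \tag{A.7}$$
On each negative block use the opposite sign, and off $R$ put $\Theta=0$. Steps 1 and 2 give $\int(s+\Theta)\phi=0$ for all $\phi\in\mathcal S_1$. Each term of (A.7) is bounded by $C\epsilon^{-1}A^{-\ell}$.

*Step 4: transport.* Group the terms of (A.7) into *rungs*. At level $\ell$, the term containing $\psi^\circ$ belongs to rung $\ell$, and the term containing $f_k$ belongs to rung $\ell+k$. Fix a rung $r\le L$ and consider the positive blocks. Define three nonnegative measures:

- $F_1$ is the sum of the terms with $k$ even;
- $F_2$ is minus the sum of the terms with $k$ odd;
- $F_3$ is the negative part of the terms containing $\psi^\circ$.

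Writing $|F|$ for total mass, (A.6) gives
$$|F_1|-|F_2|\ge K\beta^r/4\ge J_rA^{-r}\int|\psi^\circ|\ge|F_3|.$$
Under both $F_1$ and $F_2$ the label is uniform on $U$. By (A.5),
$$s=A^{-r}(1+\delta)^{q-1}\psi(y)\ \text{ under }F_1,\qquad s=A^{-r}(1-\delta)^{q-1}\psi(y)\ \text{ under }F_2.$$
Under $F_3$ we have $s\le A^{-r}\psi_*/2$.

Couple the measure $(|F_2|/|F_1|)F_1$ to $F_2$ so that linked points have the same label. Couple $(|F_3|/|F_1|)F_1$ to $F_3$ in any way. In both cases, each link $(x,x')$ satisfies
$$s(x)-s(x')\ge c\epsilon A^{-r}. \tag{A.8}$$

Next, pair each positive block with a negative block of the same level. Copy the links just constructed to the negative blocks, with their direction reversed. They again satisfy (A.8).

The unused mass of rung $r$ on the positive blocks is nonnegative. It consists of the rest of $F_1$ and the positive part of the terms containing $\psi^\circ$, and on its support $s\ge cA^{-r}$. Link each of its points to the corresponding point of the paired negative block, where the unused mass has the opposite sign. These links also satisfy (A.8).

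Let $\Gamma$ be the sum of all these couplings over $r\le L$. Its first marginal minus its second marginal is $\Theta+w$, where $-w$ is the sum of the terms in rungs above $L$. Those terms lie in levels $\ell>L-q$, so $\|w\|_\infty\le C\epsilon^{-1}A^{-L}$. By sign symmetry, $\int w=0$.

Define $d\nu=d\Gamma/\{s(x)-s(x')\}$. Then
$$\mathcal E_\nu(s,\phi)=\iint\{\phi(x)-\phi(x')\}\,d\Gamma=\int(\Theta+w)\phi,$$
which proves (A.4). At a point of level $\ell$, the marginal densities of $\Gamma$ are at most $C\epsilon^{-1}A^{-\ell}$, and only rungs $r\le\ell+q$ contribute. By (A.8), $[\nu]\le C\epsilon^{-2}$. ∎

Lemma A.2 holds unchanged after rescaling to mesh $h$. To turn a link measure into a design, put $\kappa=\omega/\varrho^2$. For a design with uniform marginals, the GLS form is
$$\mathcal A(\phi,\chi)=\varrho^{-2}\langle\phi,(I-\omega M)\chi\rangle=\int\phi\chi+\kappa\langle(I-M)\phi,(I-M)\chi\rangle .$$

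**Lemma A.3.** *Let $P^0\in\mathcal D$, and let $D\subset(0,1)^d$ be a cube. For each link measure $\nu$ on $D\times D$ with $[\nu]\le\kappa/3$, there is a design $P^\nu$ with uniform marginals whose GLS form is*
$$\mathcal A(\phi,\chi)=\int\phi\chi+\mathcal E_\nu(\phi,\chi)+\mathcal O(\phi,\chi).$$
*Here $\mathcal O$ is a nonnegative symmetric form that does not depend on $\nu$ and involves only values outside $D$. Moreover, $P^\nu$ is a weak limit of designs in $\mathcal D$ that lie within $L_1$ distance $2T|D|$ of $P^0$.*

**Proof of Lemma A.3.** Remove from $P^0$ the paths that visit $D$. Their mass $\zeta$ lies between $|D|$ and $T|D|$. In each period, the marginal now lacks an absolutely continuous measure of mass $\zeta-|D|$ outside $D$. Restore these $T$ measures by their independent coupling. The paths so far avoid $D$, and they define $\mathcal O$.

Put $\theta=\lfloor T/2\rfloor\lceil T/2\rceil/T^2\ge2/9$, and let $\nu^\top$ be $\nu$ with its coordinates exchanged. Add paths that spend the first $\lfloor T/2\rfloor$ periods at $x$ and the remaining periods at $x'$, with $(x,x')$ distributed according to $(\nu+\nu^\top)/(2\kappa\theta)$. In every period these paths have the same marginal density, which is at most $3/4$. Add constant paths to raise that density to one on $D$.

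A two-point path has within-unit covariance $\theta\{\phi(x)-\phi(x')\}\{\chi(x)-\chi(x')\}$, and a constant path has none. This gives the stated form.

Finally, divide $D$ into congruent subcubes and spread the mass of each product of $T$ subcubes uniformly over that product. The result lies in $\mathcal D$ and is within $2\zeta$ of $P^0$. It converges weakly to $P^\nu$ as the subcubes shrink. ∎

For fixed $h$ and continuous $m$, the coefficients of $Gm$ solve a linear system whose entries are integrals of continuous functions. Among designs with uniform marginals, its matrix is uniformly positive definite. Hence $b_N^\alpha(x_0)$ is a weakly continuous function of such a design.

The next lemma converts the forcing term $w$ into bias for a given regression function.

**Lemma A.4.** *There are $\varrho_0,C_0>0$, depending only on $d$ and $q$, such that the following holds. Let $\varrho\le\varrho_0$, $\gamma<d/2-C_0\varrho$, $P^0\in\mathcal D$ and $c_*>0$, and let $D\subset(0,1)^d$ be a cube centered at $x_0$. Let $h$ be sufficiently small. Suppose that $m$ is continuously differentiable, $\|m\|_\infty\le1/c_*$, and*
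$$\int_I|m-\phi|\,|\chi|\ge c_*h^p\int_I|\chi|\qquad\text{for every cell }I\subset D\text{ and all }\phi,\chi\in\mathcal Q. \tag{$*$}$$
*Then some design in $\mathcal D$ within distance $2T|D|$ of $P^0$ has $|b_N^\alpha(x_0)|>N^{-p+|\alpha|+\gamma}$.*

**Proof of Lemma A.4.** Put $C_2=(8C_1)^{1/2}$, $\varrho_0=\min(1/2,\epsilon_0/C_2)$, $C_0=dC_2/2$ and $\epsilon=C_2\varrho$. Then $C_1\epsilon^{-2}\le\kappa/6$ and $1/4\le\kappa/6$. In the rest of the proof, constants may depend on $\varrho$, $D$ and $c_*$. Write $\lambda(\phi)=h^{|\alpha|}\partial^\alpha\phi(x_0)$.

*Step 1: placing the blocks.* The $q^d$ B-splines active on the cell of $x_0$ reproduce affine functions there, so one of them has $|\lambda|\ge c$. Let its support be the positive block of level zero.

The cube $D$ holds at least $ch^{-d}$ further disjoint blocks, and Lemma A.2 requires at most $C(\beta A)^L$ of them. We can therefore choose $L$ so that
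$$A^L\ge c\,h^{-d\log A/\log(\beta A)}\ge c\,h^{-d(1-\epsilon)/2}=c\,h^{-d/2+C_0\varrho}.$$
Let $s,\nu,w,R$ be given by Lemma A.2. Let $\mathcal A_0$ and $G_0$ be the GLS form and projection under $P^\nu$.

Define $g\in\mathcal S$ by $\mathcal A_0(g,\phi)=\lambda(\phi)$ for all $\phi\in\mathcal S$. Since $s$ vanishes outside $D$, identity (A.4) gives $\lambda(s)=\mathcal A_0(s,g)=\int wg$. Since $\int w=0$ and $\|w\|_\infty\le CA^{-L}$, it follows that
$$\int_R|g-a|\ge cA^L\qquad\text{for every constant }a.$$

*Step 2: a direction in which the bias changes quickly.* Put $e=m-G_0m$ and
$$\Delta(x,x')=\{e(x)-e(x')\}\{g(x)-g(x')\}.$$
For fixed $x'$, apply $(*)$ on each cell of $R$, with $\phi=G_0m+e(x')$ and $\chi=g-g(x')$. This gives
$$\int_R|\Delta(x,x')|\,dx\ge ch^pA^L.$$
One of the two subsets of $R\times R$ on which $\Delta>0$ or $\Delta<0$ carries at least half of $\iint_{R\times R}|\Delta|$. Let $\nu'$ have density $1/(8|R|)$ on that subset. Then
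$$[\nu']\le1/4,\qquad |\mathcal E_{\nu'}(e,g)|\ge ch^pA^L.$$

*Step 3: from the derivative to the bias.* For $0\le\tau\le1$, let $G_\tau$ be the GLS projection under $P^{\nu+\tau\nu'}$, and put $\Psi(\tau)=\lambda(G_\tau m-G_0m)$. The normal equations give
$$(\mathcal A_0+\tau\mathcal E_{\nu'})(G_\tau m-G_0m,\phi)=\tau\mathcal E_{\nu'}(e,\phi)\qquad(\phi\in\mathcal S).$$
Choose an $\mathcal A_0$-orthonormal basis $\{\phi_i\}$ of $\mathcal S$ that diagonalizes $\mathcal E_{\nu'}$. The eigenvalues $\mu_i$ lie in $[0,1/2]$, and
$$\Psi(\tau)=\sum_i\lambda(\phi_i)\,\mathcal E_{\nu'}(e,\phi_i)\,\frac{\tau}{1+\tau\mu_i},\qquad \Psi'(0)=\mathcal E_{\nu'}(e,g).$$
By Cauchy–Schwarz, Lemma A.1 and (A.3),
$$\sum_i|\lambda(\phi_i)\mathcal E_{\nu'}(e,\phi_i)|\le Ch^{-d/2}\|e\|\le Ch^{-d/2}.$$
The Taylor polynomial $\Psi_k$ of degree $k$ at zero is therefore within $C2^{-k}h^{-d/2}$ of $\Psi$ on $[0,1]$. Markov's inequality for polynomials states that $|\Psi_k'(0)|\le2k^2\max_{[0,1]}|\Psi_k|$. With $k=\lceil(d+q)\log_2(1/h)\rceil$, we obtain
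$$\max_{[0,1]}|\Psi|\ge\frac{c\,h^pA^L}{\log^2(1/h)}\ge\frac{c\,h^{p-d/2+C_0\varrho}}{\log^2(1/h)}.$$
Now $\Psi(\tau)$ is the difference between the values of $h^{|\alpha|}b_N^\alpha(x_0)$ under two designs. For small $h$, one of these designs has $|b_N^\alpha(x_0)|>N^{-p+|\alpha|+\gamma}$. By Lemma A.3 and weak continuity, so does a design in $\mathcal D$ within the stated distance of $P^0$. ∎

The last lemma relates the sample to the population. Let $G_n^{(k)}$ be the sample version of (A.2), with $\hat\omega$ in place of $\omega$ and with the sum stopped at $j=k$. Induction in (5) shows that $\hat m^{(k)}=G_n^{(k)}Y$, and $G_n^{(\infty)}=G_n^F$.

**Lemma A.5.** *Assume (A1)–(A4). Fix $x$, and put $\lambda(\phi)=h^{|\alpha|}\partial^\alpha\phi(x)$.*

*i. The differences $\hat\sigma_u^2-\sigma_u^2$, $\hat\sigma_v^2-\sigma_v^2$ and $\hat\omega-\omega$ are $O_P(h)$.*

*ii. $\|G_nm-Gm\|_\infty=O_P(h^{p-d}n^{-1/2})$ and $\|G_n^Fm-G_nm\|_\infty=O_P(h^{p+1-d/2})$.*

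*iii. $\lambda(\Pi_n\varepsilon)$ and $\lambda(G_n\varepsilon)$ are $O_P\{(nh^d)^{-1/2}\}$. If $k_n\to\infty$ or $k_n\equiv\infty$, then $\lambda(G_n^{(k_n)}\varepsilon-G_n\varepsilon)=o_P\{(nh^d)^{-1/2}\}$.*

**Proof of Lemma A.5.** We work on the event that $P_n$ is regular.

(i) The conditional expectation of $\|\Pi_n\varepsilon\|_n^2$ is at most $C/(nh^d)$. Hence $\|\tilde m-m\|_n=O_P\{h^p+(nh^d)^{-1/2}\}=O_P(h)$. Replacing the residuals by the errors therefore changes the variance estimators by $O_P(h)$. The resulting averages have error $O_P(n^{-1/2})$ by (A3).

(ii) Put $e=m-Gm$, so that $G_nm-Gm=G_ne$. Let $\{\phi_i\}$ be a basis of $\mathcal S$ that is orthonormal for Lebesgue measure. Then $\sum_i\phi_i(x)^2\le Ch^{-d}$ for all $x$. By (3), each $\langle(I-\omega M)e,\phi_i\rangle_n$ is an average of $n$ centered i.i.d. variables. By (A.3), the variances of these averages sum to at most
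$$Ch^{-d}\|e\|^2/n\le Ch^{2p-d}/n.$$
The sample normal equations give $\|G_ne\|_n=O_P(h^{p-d/2}n^{-1/2})$, and Lemma A.1 gives the first claim. For the second claim, (A.2) and part (i) give
$$\|G_n^Fm-G_nm\|_n\le\sum_j|\hat\omega^j-\omega^j|\,\|m-\Pi_nm\|_n=O_P(h^{p+1}).$$

(iii) Let $W$ be an operator into $\mathcal S$ that depends only on the predictors and has norm at most one in $\|\cdot\|_n$. By Lemma A.1, $\lambda(W\varepsilon)=\langle y,\varepsilon\rangle_n$ for some $y$ with $\|y\|_n\le Ch^{-d/2}$. Its conditional variance is therefore at most $C/(nh^d)$.

This applies to $\lambda(\Pi_n\varepsilon)$ and to each $\lambda_j=\lambda\{H_n^{j-1}\Pi_nM(\varepsilon-\Pi_n\varepsilon)\}$. For fixed $\bar\omega\in(\omega,1)$, it follows that
$$\sum_j\bar\omega^j|\lambda_j|=O_P\{(nh^d)^{-1/2}\}.$$
Both claims now follow from (A.2), because $\sup_j\bar\omega^{-j}|\hat\omega^j1\{j\le k_n\}-\omega^j|\to0$ in probability. ∎

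Since $nh^{d+2}\to\infty$, Lemma A.5 implies
$$\partial^\alpha\{\hat m(x)-m(x)\}=b_N^\alpha(x)+O_P(N^{-p+|\alpha|+d/2-1})+O_P\{(N^{d+2|\alpha|}/n)^{1/2}\}, \tag{A.9}$$
and the same expansion holds for $\hat m^F$.

**Proof of Theorem 2.1.** The argument applies to any regular measure, so it covers both $P$ and $P_n$. Let $\mathsf T_k$ be the Chebyshev polynomials. Their generating function gives, for $0\le z\le1$,
$$\frac1{1-\omega z}=\frac1\varrho\Big\{1+2\sum_{k\ge1}\Big(\frac{1-\varrho}{1+\varrho}\Big)^k\mathsf T_k(2z-1)\Big\}.$$
Let $t_k$ be the norm of $\mathsf T_k(2H-I)$ as an operator on $(\mathcal S,\|\cdot\|_\infty)$. We have two bounds for it.

The three-term recurrence gives $t_{k+1}\le(4\Lambda+2)t_k+t_{k-1}$, and hence $t_k\le(4\Lambda+3)^k$. The spectral theorem shows that the same operator has $L_2$ norm at most one, so $t_k\le Ch^{-d/2}$ by Lemma A.1.

Take the geometric mean of these bounds with weight $\vartheta=\varrho/\log(4\Lambda+3)<1$ on the first. Then
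$$t_k\le Ce^{k\varrho}h^{-(1-\vartheta)d/2}.$$
Since $(1-\varrho)/(1+\varrho)\le e^{-2\varrho}$, summation gives
$$\|(I-\omega H)^{-1}\phi\|_\infty\le C\varrho^{-2}h^{-d/2+c_0\varrho}\|\phi\|_\infty,\qquad c_0=\frac d{2\log(4\Lambda+3)}.$$
Insert this in (A.1) and apply Lemma A.1. ∎

**Proof of Theorem 2.2.** We first verify $(*)$. If $F$ is continuous on $[0,1]^d$ and $F\notin\mathcal Q$, then
$$c(F)=\inf\Big\{\int|F-\phi||\chi|:\ \phi,\chi\in\mathcal Q,\ \int|\chi|=1\Big\}>0.$$
Indeed, $\int|\phi\chi|\ge c\|\phi\|_\infty\int|\chi|$ on $\mathcal Q\times\mathcal Q$ by compactness, so the infimum is attained. It is not zero, because a nonzero polynomial is nonzero almost everywhere.

It follows by rescaling that $m_h(x)=(h/2\pi)^p\sin(2\pi x_1/h)$ satisfies $(*)$ with a constant independent of $h$. It also has $\|m_h\|_{(p)}\le1$. Lemma A.4 now proves part (i).

For part (ii), choose $\gamma'$ with $\gamma<\gamma'<d/2-C_0\varrho$. Let $\mathcal U_k$ be the set of designs in $\mathcal D$ such that
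$$|b_N^\alpha(x_0)|>N^{-p+|\alpha|+\gamma'}$$
for some $N\in\mathcal N$ with $N\ge k$ and some $m$ with $\|m\|_{(p)}\le1$. This set is open by continuity. It is dense by Lemma A.4, since $D$ may be arbitrarily small. By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$. For a design in this intersection, the linear functionals $m\mapsto N^{p-|\alpha|-\gamma}b_N^\alpha(x_0)$, $N\in\mathcal N$, have unbounded norms on $\mathcal C^p$. The Banach–Steinhaus theorem gives (4).

For part (iii), let $F$ be the homogeneous term of degree $q$ in the Taylor expansion of $m$ at $x_0$. It contains a nonzero multiple of $y_j^q$, so $F\notin\mathcal Q$. On a cell $x_I+h[0,1)^d$ contained in $D$,
$$m(x_I+hy)=\phi_I(y)+h^q\{F(y)+r_I(y)\},\qquad \phi_I\in\mathcal Q,$$
and $\|r_I\|_\infty\le c(F)/2$ once $D$ is small enough. Hence $(*)$ holds with $p=q$. Repeat the argument for part (ii) with this one function $m$ in the definition of $\mathcal U_k$. ∎

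**Proof of Proposition 2.3.** Let $f$ be the density of $\mu$, let $f_{tt'}$ be the pairwise densities, and put $e=m-Gm$. Define
$$\mathcal Ke(x)=\frac1{T^2f(x)}\sum_{t\ne t'}\int f_{tt'}(x,x')e(x')\,dx'.$$
Then $\Pi Me=T^{-1}\Pi e+\Pi\mathcal Ke$, so (3) becomes
$$(1-\omega/T)\,\Pi e=\omega\,\Pi\mathcal Ke.$$
By the assumed bound on $f_{tt'}$ and (A.3), $\|\mathcal Ke\|_\infty\le C\|e\|\le Ch^p$. Since $\Pi e=\Pi m-Gm$, Lemma A.1 gives the first claim. The second follows from the first bound in Lemma A.5(ii), whose proof does not involve the errors. ∎

**Proof of Theorem 2.4.** By Lemma A.5(iii) and (A4), the contribution of $\varepsilon$ to each of the three marginal effects is $o_P(1)$. Part (i) then follows from Lemma A.1.

For part (ii), apply Theorem 2.1 to $P_n$, with $\varrho$ or with $\hat\varrho=(1-\hat\omega)^{1/2}$. The latter converges in probability to $\varrho$. Since $-p+1+d/2\le0$, the remaining error is $O_P(N^{-c_0\varrho/2})$.

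For part (iii), put $\varrho_1=\min\{\varrho_0,1/(5C_0)\}$, $\gamma=d/2-1/4$ and $\mathcal N=\{N_n:n\ge1\}$. Since $p$ is an integer below $1+d/2$, the exponent $\upsilon=-p+1+\gamma$ is at least $1/4$. Apply Theorem 2.2 with $\partial^\alpha=\partial_j$. Along a subsequence, $N^{-\upsilon}|b_N^\alpha(x_0)|\to\infty$. The two remainders in (A.9) are $O_P(N^{\upsilon-3/4})$ and $o_P(1)$, which proves the claim for both $\hat m$ and $\hat m^F$. ∎

**Proof of Theorem 2.5.** With probability tending to one, $P_n$ is regular and $0<\hat\omega<1$. On this event, (A.2) and Lemma A.1 give
$$h^{|\alpha|}\|\partial^\alpha(G_n^{(k_n)}m-m)\|_\infty\le C\Lambda^{k_n}h^p=o\{(nh^d)^{-1/2}\}.$$
Let $\lambda(\phi)$ denote either $\phi(x)$ or $h\,a^\top\nabla\phi(x)$ for a unit vector $a$. By Lemma A.5(iii),
$$\lambda(\hat m^{(k_n)}-m)=\lambda(G_n\varepsilon)+o_P\{(nh^d)^{-1/2}\}.$$
The conditional variance of the leading term is
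$$\frac{\sigma_v^2}{nT}\sup_{\phi\in\mathcal S\setminus\{0\}}\frac{\lambda(\phi)^2}{\langle\phi,(I-\omega M)\phi\rangle_n}.$$
To bound it below, expand the function $1$, or the function $a^\top(\cdot-x)/h$, in B-splines and keep only those active on the cell of $x$. The resulting $\phi$ is bounded, is supported on a bounded number of cells, and has $\lambda(\phi)=1$. The variance is therefore at least $c/(nh^d)$, uniformly in $a$.

Next, $\lambda(G_n\varepsilon)=\langle(I-\omega M)g,\varepsilon\rangle_n$ for some $g\in\mathcal S$ with $\|g\|_n\le Ch^{-d/2}$. By Lemma A.1, every error receives a weight of at most $C/(nh^d)$, which is negligible relative to the standard deviation. The error vectors are i.i.d. across units and have a nonsingular covariance matrix, so Lindeberg's condition holds conditionally on the predictors.

The Cramér–Wold device gives the two normal limits, standardized by the exact conditional variances. By Lemma A.5(i), $\hat V^{-1}$ lies between $\{1-o_P(1)\}V^{-1}$ and $\{1+o_P(1)\}V^{-1}$ in the positive semidefinite order. Those variances may therefore be replaced by $\hat\sigma_n^2(x)$ and $\hat\Phi_n(x)$. ∎
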